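# HOW MANY ITEMSETS EXPLAIN TWO NOISY CLUSTERS? TIGHT BOUNDS FOR THE K-MEANS RANDOMIZATION TEST

Claude

*Autonomous unpublished manuscript*

**Abstract:** A set of constraints explains a data set if the data is no longer significant once the null model has to satisfy them. Smallest explanations are known to be hard to compute. We show that even very simple data may have no small explanation. Our data is an $m\times n$ binary matrix with two equal planted clusters and independent noise of constant rate, where $n^\eta\le m\le n^{2-\eta}$ for a constant $\eta>0$. The null model fixes the margins, and the test statistic is the optimal $K$-means cost for a fixed $K\ge2$. The constraints fix the exact frequencies of frequent itemsets, at a constant relative support threshold of at most $1/4$. With high probability, the smallest explanation has $\Theta(n\sqrt{m/\log n})$ itemsets. For $k$ between $n$ and a small constant fraction of this size, the largest p-value attainable with $k$ itemsets is $\exp(-\Theta(mn^2/k))$. The bounds use no complexity assumption.

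**Keywords:** Hypothesis testing, swap randomization, frequent itemsets, clustering, lower bounds, local limit theorems.

## 1 INTRODUCTION

A randomization test can detect structure without describing it. Lijffijt, Papapetrou, Vuokko, and Puolamäki [14] proposed to describe it by a smallest set of constraints that makes the data insignificant. Their opening example is a clustering with a surprisingly low $K$-means cost, and their constraints for 0–1 data are itemset frequencies.

They proved that a smallest set is NP-hard to find, and they gave a greedy algorithm. A better algorithm helps only if a short explanation exists. We ask whether one exists for their opening example, when the data consists of two noisy clusters.

We work in the model of Section 4.1, which has constant noise, a constant support threshold, and $n^\eta\le m\le n^{2-\eta}$. Write
$$k^*=n\sqrt{m/\log n}.$$
We prove that the following hold with high probability:

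- For $n\le k\le ck^*$, every set of at most $k$ frequent itemsets leaves a p-value of at most $\exp(-cmn^2/k)$ (Theorem 13).
- In that range, $k$ pairs attain this bound up to the constant in the exponent (Theorem 14).
- Some $O(k^*)$ pairs raise the p-value to $1-o(1)$. Hence the smallest explanation has size $\Theta(k^*)$ at every fixed significance level (Theorem 18).

Section 2 gives the intuition and Section 3 reviews earlier work. Section 4 develops the counting tools, and Section 5 applies them to clustered matrices.

## 2 FRAMEWORK

Consider a matrix made of two all-ones blocks of size $m/2\times n/2$ on the diagonal. Connect the columns of each block by a path, and fix the frequencies of these $n-2$ pairs. Together with the margins, this determines the matrix up to the order of its rows, so the p-value is 1.

Now flip each entry with probability $0.01$. The clusters remain obvious, and $m+n$ labels still describe them. Yet for a square matrix, the number of itemsets needed rises to order $n^{3/2}/\sqrt{\log n}$, even with exhaustive search.

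The informal reason is as follows. With $k$ constraints, a typical column takes part in about $k/n$ of them. We can lower its agreement with the clusters by $\Delta$, and restore the constrained frequencies by slightly correlating its noise with that of its partners. The extra noise increases the logarithm of the number of matrices by order $n\Delta$, while the correlations cost order $k\Delta^2/m$. The best $\Delta$ leaves a gain of order $mn^2/k$, so blurred matrices dominate the null model. Choosing the constraints after seeing the data wins back only order $k\log n$. The two quantities meet at $k^*$.

The main difficulty in the proofs is that all margins and frequencies must be met exactly.

## 3 RELATED WORK

Testing against matrices with fixed margins was developed for data mining by Gionis et al. [7]. Hanhijärvi et al. [9] added itemset frequencies to the null model and showed that exact sampling is hard. They also gave a $9\times8$ example in which two pairs make a 2-means clustering insignificant.

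The optimization problems that we study are from [14]. The subsequent journal paper [13] rules out efficient algorithms with a finite approximation ratio in general, and gives a guarantee in a special case. These results concern the search for the optimum. We know of no earlier asymptotic bounds on the optimum itself for a planted clustering.

It is well known that hidden variables destroy the sparsity of graphical models [4]. Our lower bound is a quantitative, finite-sample instance of this effect. Itemset summaries based on maximum entropy, such as [15], have a similar aim to [14], but impose frequencies only in expectation.

Counting by a tilted product measure and Fourier inversion follows Barvinok and Hartigan [2]; see also [12]. Closest to our Lemma 5 is the work of Hoberg and Rothvoss [10]. They treat $\ell$ random linear forms in $M\ge C\ell^2\log\ell$ variables, with a loss of $M^{O(\ell)}$. We need a loss of $e^{O(\ell)}$, with coefficients that are products of previously conditioned columns. The range $\ell^2\ll M$ also appears in Laplace approximation [11]. We further use decoupling as in [5], a level-set argument in the style of Halász [8], and the exchange of entries between two columns, familiar from samplers for fixed margins [17].

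## 4 THEORY

We first state the model and the problems. We then estimate the probability that a random matrix has many prescribed frequencies.

### 4.1 Formal Definitions

Fix $\varepsilon\in(0,1/2)$, $\rho\in(0,1/4]$, $\eta\in(0,1]$, $\alpha\in(0,1)$, and an integer $K\ge2$. Let $m=2M$ and $n=2N$ satisfy $n^\eta\le m\le n^{2-\eta}$. Throughout, $n$ is large, and *w.h.p.* means with probability tending to 1. The positive constants $c,C$ depend only on fixed parameters and may change between lines. We write $|\cdot|$ for the Euclidean norm, $\|t\|$ for the distance from a real number $t$ to $\mathbb Z$, and $J$ for an all-ones matrix.

Let $z_r=1$ on the first $M$ rows (*cluster 1*) and $z_r=-1$ on the others (*cluster 2*). Let $\sigma_u=1$ on the first half of the columns and $\sigma_u=-1$ on the second. For a 0–1 matrix $\omega$, put
$$x_{ru}=z_r\sigma_u(2\omega_{ru}-1),\qquad \xi_{ru}=x_{ru}-\theta,\qquad L(\omega)=\sum_{r,u}x_{ru},$$
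where $\theta=1-2\varepsilon$. The columns of $x$ and $\xi$ are denoted by $x_u$ and $\xi_u$.

The data $D$ is drawn from the law $P$ under which the signs $x_{ru}$ are independent with mean $\theta$. With $\beta=\operatorname{artanh}\theta$,
$$P(\omega)=e^{\beta L(\omega)}(2\cosh\beta)^{-mn}.\tag{1}$$

The test statistic is $T(\omega)=\max_\Pi\|\Pi(2\omega-J)\|_F^2$. Here $\Pi$ averages the rows within each part of a partition into at most $K$ parts. The optimal $K$-means cost equals $(mn-T(\omega))/4$. Splitting the rows by the sign of $(2\omega-J)\sigma$ gives
$$T(\omega)\ge\frac1{mn}\Big(\sum_r\Big|\sum_ux_{ru}\Big|\Big)^2.\tag{2}$$

The frequency $\mathrm{fr}(X)$ of an itemset $X$ is the number of rows with ones in all columns of $X$. Let $\mathcal F$ consist of the itemsets of frequency at least $\rho m$ in $D$. Let $\Omega$ be the set of matrices with the row and column sums of $D$. For $I\subseteq\mathcal F$, let $\Omega_I\subseteq\Omega$ contain those that agree with $D$ on the frequencies in $I$. Finally,
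$$\Omega_+=\{\omega\in\Omega:T(\omega)\ge T(D)\},\qquad p(I)=|\Omega_I\cap\Omega_+|/|\Omega_I|.$$

Besides elementary concentration bounds, we use four published inequalities.

- **Brascamp–Lieb [3].** If a density on a convex set is proportional to $e^{-f}$ and $\nabla^2f\succeq G\succ0$, then $\operatorname{Var}g\le E\langle\nabla g,G^{-1}\nabla g\rangle$ for smooth $g$.
- **Matrix norm [1].** Let a symmetric $j\times j$ matrix have independent, centered, uniformly bounded entries on and above the diagonal, with total variance at most $v$ in each row. Its operator norm is $O(\sqrt v+\sqrt{\log j})$ w.h.p.
- **Hanson–Wright [16].** If $\xi$ has independent centered entries bounded by 2 and $\|B\|_{op}\le c$, then $E\exp(\xi^TB\xi-E\xi^TB\xi)\le Ce^{C\|B\|_F^2}$.
- **Finner [6].** If events $\mathcal E_i$ depend on independent variables, and each variable affects at most $j$ of them, then $\Pr(\bigcap_i\mathcal E_i)\le\prod_i\Pr(\mathcal E_i)^{1/j}$.

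### 4.2 Problem Definitions

In this model, the two problems of [14] read as follows.

**Problem 1** (Maximization). *Given $k$, maximize $p(I)$ over $I\subseteq\mathcal F$ with $|I|=k$.*

**Problem 2** (Minimal set). *Minimize $|I|$ over $I\subseteq\mathcal F$ with $p(I)\ge\alpha$.*

### 4.3 Polynomials Modulo One

Fix $b\in(0,1/2)$ and an integer $s$. For independent bits $y_j$ with means $q_j\in[b,1-b]$, let $\chi_Y=\prod_{j\in Y}(y_j-q_j)$. For a vector $\psi$, let $[\psi]=\min(1,|\psi|)$.

**Lemma 3** *There is $c_1=c_1(b,s)>0$ such that every $f=\sum_{|Y|\le s}\psi_Y\chi_Y$ with all $|\psi_Y|\le1/2$ satisfies $\Pr(\|f\|\ge c_1[\psi])\ge c_1$.*

**Proof** Let $y'$ be an independent copy of $y$, and let $\zeta=y-y'$. First consider $S=\sum_Y\phi_Y\prod_{j\in Y}\zeta_j$, with real coefficients, where the variables are divided into at most $s$ classes and each $Y$ has one variable from each class. We claim that
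$$\Pr(\|S\|\ge cw)\ge c,\qquad\text{where } w^2=\min\Big(1,\sum_Y\|\phi_Y\|^2\Big).\tag{3}$$

For one class we may assume $|\phi_j|\le1/2$. Then
$$E\cos2\pi S=\prod_j\big(1-2q_j(1-q_j)(1-\cos2\pi\phi_j)\big)\le e^{-cw^2},$$
so $E\|S\|^2\ge cw^2$. Also $E\|S\|^4\le\min(1,ES^4)\le3w^4$. The Paley–Zygmund inequality gives (3).

For several classes, write $S=\sum_j\zeta_jS_j$, summing over the last class, and define $w_j$ from $S_j$. By induction, each event $\|S_j\|\ge cw_j$ has probability at least $c$. The $w_j^2$-weighted fraction of these events that occur is therefore at least $c/2$ with probability at least $c/2$. Since $\sum_jw_j^2\ge w^2$, the one-class case, applied conditionally on the $S_j$, proves (3).

We now use induction on $s$, the case $s=0$ being trivial. Let $\psi'$ collect the coefficients of degree $s$. By random coloring, there is a division into $s$ classes such that the sets meeting every class carry at least a fraction $s!/s^s$ of $|\psi'|^2$. Evaluate $f$ at the $2^s$ inputs that use $y$ or $y'$ on each class. The alternating sum of the values is a form $S$ containing exactly those sets. Each input has the law of $y$, so (3) gives $\Pr(\|f\|\ge c[\psi'])\ge c$.

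This suffices unless $[\psi']<\delta[\psi]$, for a small constant $\delta$ of our choice. In that case the part of degree $s$ has second moment at most $\delta^2[\psi]^2$. Apply the induction hypothesis to the rest of $f$, and Chebyshev's inequality to this part. ∎

### 4.4 Prescribing the Frequencies of One Column

**Definition 4** *Vectors $a_1,\dots,a_M\in[-1,1]^\ell$ are $c_0$-spread if, for every $\psi\in[-\frac12,\frac12]^\ell$, at least $c_0M$ of them satisfy $\|\langle\psi,a_r\rangle\|\ge c_0[\psi]$.*

**Lemma 5** *Let $a_1,\dots,a_M$ be $c_0$-spread and lie in $U\mathbb Z^\ell$, where $U$ is triangular with unit diagonal. Let $y_r$ be independent bits with means $p_r\in[b,1-b]$, and let $\mathcal H$ be the event $\sum_r(y_r-p_r)a_r=w$. If $\ell^2\le cM$, then:*

*(i) $\Pr(\mathcal H)\le(C/\sqrt M)^\ell$.*

*(ii) If $w+\sum_rp_ra_r\in U\mathbb Z^\ell$ and $\ell|w|^2\le cM^2$, then $\Pr(\mathcal H)\ge M^{-\ell/2}e^{-C(\ell+|w|^2/M)}$.*

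*The constants depend only on $b$ and $c_0$.*

**Proof** Every nonzero point of $U\mathbb Z^\ell$ has a nonzero integer coordinate. Hence Fourier inversion on this lattice holds over the cube $[-\frac12,\frac12]^\ell$. The characteristic function $\varphi(\psi)=E\exp(2\pi i\sum_r(y_r-p_r)\langle\psi,a_r\rangle)$ satisfies
$$|\varphi(\psi)|\le\exp\Big(-c\sum_r\|\langle\psi,a_r\rangle\|^2\Big)\le e^{-cM[\psi]^2}.\tag{4}$$
Integration proves (i).

For (ii), suppose first that $w=0$. Put $t_r=\langle\psi,a_r\rangle$ and $G=\sum_ra_ra_r^T$. By Definition 4, the eigenvalues of $G$ are at least $c_0^3M$. Take a small constant $\tau$. On the ball $|\psi|\le\tau/\sqrt\ell$ we have $|t_r|\le\tau$, and
$$\varphi=e^{-f+ig},\qquad f=\sum_rf_r(t_r),\qquad g=\sum_rg_r(t_r).$$
Here $f_r$ is even, $f_r(0)=0$, and $c\le f_r''\le C$, while $g_r$ is odd and $|g_r'(t)|\le Ct^2$.

Let $Z$ be the integral of $e^{-f}$ over the ball. The ball contains the centered cube of side $M^{-1/2}$, on which the average of $f$ is at most $C\ell$. Jensen's inequality gives $Z\ge M^{-\ell/2}e^{-C\ell}$.

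Take expectations with respect to the symmetric density $e^{-f}/Z$, for which $\nabla^2f\succeq cG$. The numbers $h_r=a_r^TG^{-1}a_r$ sum to $\ell$ and are at most $C\ell/M$. Brascamp–Lieb, applied to $t_r$ and then to $t_r^2$, gives $Et_r^4\le Ch_r^2$. The matrix $(a_r^TG^{-1}a_{r'})_{r,r'}$ is an orthogonal projection, so a third application gives
$$Eg^2\le C\sum_rEg_r'(t_r)^2\le C\sum_rh_r^2\le C\ell^2/M\le1.$$
The ball therefore contributes $Z\,E\cos g\ge Z/2$. By (4), the rest of the cube contributes at most $e^{-cM/\ell}(C/\sqrt M)^\ell$ in absolute value. This is at most $Z/4$ when $\ell^2/M$ is small enough.

For general $w$, let $u_r=a_r^TG^{-1}w$. Then $\sum_ru_ra_r=w$, $|u_r|\le b/2$, and $|u|^2\le C|w|^2/M$. Let $Q$ be the product law with means $p_r+u_r$, and let $\phi$ be its density with respect to the original law. The previous case gives $Q(\mathcal H)\ge(c/\sqrt M)^\ell$. Weighting by $\phi^2$ also gives a product law, with means bounded away from 0 and 1. By Cauchy–Schwarz and (i),
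$$Q(\mathcal H)^2\le\Pr(\mathcal H)\,E[\phi^2 1_{\mathcal H}]\le\Pr(\mathcal H)\,e^{C|u|^2}(C/\sqrt M)^\ell.$$
This proves (ii). ∎

### 4.5 Prescribing Many Frequencies

Consider a matrix of independent bits with $M$ rows and at most $2n$ columns, where column $j$ has mean $q_j\in[b,1-b]$. Divide the columns into *heavy* and *light* ones, and order them with the heavy ones first. Let $\mathcal K$ be a family of sets of at most $s$ columns, closed under taking subsets. A set is *light* if it contains a light column.

Given the heavy columns, a *target* is a map $\nu:\mathcal K\to\mathbb Z$ that equals the actual frequency on every set that is not light. In particular, $\nu(\emptyset)=M$. Its centered version is
$$\bar\nu(Y)=\sum_{Z\subseteq Y}\nu(Z)\prod_{j\in Y\setminus Z}(-q_j).$$
This is the value of $\sum_r\chi_Y(\text{row }r)$ when the target is met.

The *link* of a light column $v$ consists of the sets $Y\setminus\{v\}$, where $Y\in\mathcal K$ has $v$ as its last column. Its *link vectors* are $a_r=(\chi_Y(\text{row }r))_Y$, with $Y$ ranging over the link. Put
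$$F_{v,\psi}=\exp\big(-\#\{r:\|\langle\psi,a_r\rangle\|\ge c_1[\psi]\}\big).$$

**Definition 6** *The heavy columns are good if $E[F_{v,\psi}\mid\text{heavy columns}]\le e^{-c_1M/4}$ for every light $v$ and every $\psi$ with coordinates in the grid $M^{-2}\mathbb Z\cap[-\frac12,\frac12]$.*

**Lemma 7** *W.h.p., the heavy columns are good simultaneously for all families and divisions whose links have at most $\sqrt M$ members.*

**Proof** Lemma 3 gives $EF_{v,\psi}\le e^{-c_1M/2}$. By Markov's inequality, each condition fails with probability at most $e^{-c_1M/4}$. A condition is specified by a link, the heavy subset of its columns, and a grid point. There are $e^{O(\sqrt M\log n)}=e^{o(M)}$ such choices. ∎

**Theorem 8** *Fix good heavy columns and a target $\nu$. Suppose that each light column $v$ lies in at most $d\le c\sqrt M$ members of $\mathcal K$ and satisfies $\sum_{Y\ni v}\bar\nu(Y)^2\le cM^2/d$. Then the conditional probability that $\mathrm{fr}=\nu$ on all of $\mathcal K$ is at least*
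$$\frac12\prod_{Y\text{ light}}M^{-1/2}\exp\big(-C-C\bar\nu(Y)^2/M\big).$$

**Proof** Generate the light columns in order. Suppose that all targets before $v$ have been met, and that the link vectors of $v$ are $(c_1/16)$-spread. The link is closed under subsets. Expanding the products $\chi_Y$ therefore expresses $a_r$ as $U$ times a 0–1 vector, where $U$ is triangular with unit diagonal.

Meeting the targets that end at $v$ is then the event $\mathcal H_v$ of Lemma 5, with $w_Y=\bar\nu(Y\cup\{v\})$. The lattice condition holds because $w+q_v\sum_ra_r=U(\nu(Y\cup\{v\}))_Y$. In this situation, draw column $v$ conditioned on $\mathcal H_v$. Otherwise, draw it without conditioning. Call the resulting law $Q$.

If all links are spread, the target is met. The original probability of such an outcome is its $Q$-probability times $\prod_v\Pr(\mathcal H_v\mid\text{earlier columns})$. By Lemma 5(ii), it suffices to show that all links are spread with $Q$-probability at least $1/2$.

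Call a function a *row product* if it is a product of factors in $[1/3,1]$, one depending on each row. Averaging out a column under the original law preserves this property. Weighting column $v$ by a row product $F$ of the columns up to $v$ leaves its entries independent, with means in $[b/3,1-b/3]$. The two parts of Lemma 5 thus give
$$E[F\mid\text{earlier columns},\mathcal H_v]\le e^{\kappa}E[F\mid\text{earlier columns}],\qquad\kappa=C(d+cM/d).$$

The function $F_{v,\psi}$ is a row product that depends on at most $sd$ columns. Averaging out the light columns from last to first, and taking $c$ small, yields
$$E_QF_{v,\psi}\le e^{sd\kappa-c_1M/4}\le e^{-c_1M/8}.$$
By Markov's inequality and a union bound, with $Q$-probability $1-o(1)$ the count in $F_{v,\psi}$ is at least $c_1M/16$ for all $v$ and all grid points $\psi$.

If $|\psi|\ge1/M$, rounding to the grid changes both $|\psi|$ and $\langle\psi,a_r\rangle$ by at most $d/M^2=o([\psi])$. If $0<|\psi|<1/M$, scale $\psi$ to length $1/M$. At that length $\|\langle\psi,a_r\rangle\|=|\langle\psi,a_r\rangle|$, so the bound scales back. Hence all links are spread. ∎

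### 4.6 Two Tail Bounds

The first bound replaces Lemma 5(i) when we need a failure probability below $e^{-\kappa m}$ for every fixed $\kappa$.

**Lemma 9** *Let $d=\Theta(\sqrt{m/\log n})$ and $\ell\le2d$. Let $a_1,\dots,a_m\in\{\pm1\}^\ell$ have independent entries of mean $\theta$. For fixed $c,\kappa>0$ and large $n$, the integral*
$$\Lambda=\int_{[0,1]^\ell}\exp\Big(-c\sum_r\|\langle\psi,a_r\rangle\|^2\Big)\,\mathrm d\psi$$
*exceeds $m^{-\ell/2}e^{d\sqrt{\log n}}$ with probability at most $e^{-\kappa m}$.*

**Proof** Let $H=\lfloor\sqrt d/\log n\rfloor$, and fix a small $\zeta>0$. Call $\psi$ *resonant* if $\Pr(\|\langle\psi,a_1\rangle\|\le1/(2H))\ge\zeta$. The Fejér kernel $\sum_{|h|<H}(1-|h|/H)e^{2\pi iht}$ is nonnegative, and is at least $4H/\pi^2$ when $\|t\|\le1/(2H)$. A resonant $\psi$ therefore satisfies
$$\sum_{h=0}^{H-1}\exp\Big(-2(1-\theta^2)\sum_j\|2h\psi_j\|^2\Big)\ge\zeta H/5.$$

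At least $\zeta H/10$ terms are at least $\zeta/10$. Take the smallest and the largest positive difference between their indices. This gives integers $1\le h_1\le20/\zeta$ and $\zeta H/20\le h_2<H$ with
$$\sum_j\big(\|2h_1\psi_j\|^2+\|2h_2\psi_j\|^2\big)=O(1).$$

Split $[0,1]$ into $2h_2$ equal intervals. The function $e^{-d\|2h_1t\|^2}$ has total variation at most $4h_1$, so
$$\int_0^1e^{-d\|2h_1t\|^2-d\|2h_2t\|^2}\,\mathrm dt\le\frac\pi d+\frac{2h_1}{h_2}\sqrt{\frac\pi d}=O\Big(\frac{\log n}d\Big).$$
The resonant points thus have volume at most $H^2e^{O(d)}(C\log n/d)^\ell\le m^{-\ell/2}e^{O(d\log\log n)}$.

For any other $\psi$, at least half of the rows have $\|\langle\psi,a_r\rangle\|>1/(2H)$, except with probability $(4\zeta)^{m/2}$. The integrand is then at most $e^{-cm/(8H^2)}\le m^{-d}$. By Markov's inequality, the exceptional points have volume above $m^{-d}$ with probability at most $m^d(4\zeta)^{m/2}$. For small $\zeta$ this is at most $e^{-\kappa m}$. ∎

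Let $\operatorname{ent}(\mu)$ be the entropy of a sign with mean $\mu$. Then
$$\operatorname{ent}(\sqrt t)=\log2-\sum_{i\ge1}\frac{t^i}{2i(2i-1)}.\tag{5}$$
Put $\lambda_0=\beta/(2\theta)$ and $\lambda_1=\lambda_0+\theta^2/12$. The second bound is a standard Curie–Weiss calculation.

**Lemma 10** *Let $X$ be a sum of $j$ independent signs of mean $\theta$, and let $V_j=(\max(X,0)-\theta j)^2/j$. For each $\lambda<\lambda_1$, the expectation $Ee^{\lambda V_j}$ is bounded uniformly in $j$.*

**Proof** The function $-\operatorname{ent}(\sqrt t)$ has derivative $\lambda_0$ at $\theta^2$, and second derivative at least $1/6$. For $\mu\in[0,1]$, the Chernoff exponent therefore satisfies
$$\operatorname{ent}(\theta)-\operatorname{ent}(\mu)-\beta(\mu-\theta)\ge\lambda_0(\mu-\theta)^2+\tfrac1{12}(\mu^2-\theta^2)^2\ge\lambda_1(\mu-\theta)^2.$$
Hence $\Pr(V_j\ge t)\le2e^{-\lambda_1t}$. ∎

## 5 APPLICATION TO BINARY MATRICES

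### 5.1 Preliminary Definitions

Choose a constant $s_0\ge2$ with $(1-\varepsilon)^{s_0}<\rho$. By Hoeffding's inequality, w.h.p. every frequent itemset has at most $s_0$ items. Also w.h.p., every pair within one half of the columns is frequent, since its expected relative frequency is $(\varepsilon^2+(1-\varepsilon)^2)/2>1/4$. Once the column sums are fixed, fixing $\mathrm{fr}(\{u,v\})$ is the same as fixing $\langle x_u,x_v\rangle$.

**The lifted matrix.** For each index $t\le N$, we generate columns $t$ and $N+t$ from three columns of independent bits. Entrywise,
$$\omega_t=g_ty_t+(1-g_t)h_t,\qquad\omega_{N+t}=g_t(1-y_t)+(1-g_t)h_t.\tag{6}$$
The entries of $g_t$ have mean $q=\varepsilon^2+(1-\varepsilon)^2$, and those of $h_t$ have mean $1/2$. Those of $y_t$ have mean $(1-\varepsilon)^2/q$ in cluster 1 and $\varepsilon^2/q$ in cluster 2. This produces the law $P$. Let $\hat D$ be the lifted matrix that generates $D$.

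The row sums depend only on the columns $g_t,h_t$, which will always be heavy. We apply Section 4.5, with $s=3s_0$, to each cluster separately.

A *shift by $\Delta$ at $t$* adds $\Delta$ to the target of $\{g_t,y_t\}$ in cluster 1 and subtracts $\Delta$ from it in cluster 2. By (6), a shift preserves the column sums and adds $4\Delta$ to $\sum_rx_{ru}$ for both $u=t$ and $u=N+t$.

By (1), any set $\mathcal E$ of matrices on which $L\le L(D)+a$ satisfies
$$|\mathcal E|\ge P(\mathcal E)e^{-\beta a}/P(D).\tag{7}$$

**Lemma 11** *Consider at most $Z$ maps on a probability space, each taking at most $Z$ values. With probability at least $1-1/Z$, the sampled point lies in a level set of mass at least $Z^{-3}$ for every map.*

**Proof** The smaller level sets have total mass at most $Z^2\cdot Z^{-3}$. ∎

**Lemma 12** *W.h.p., $|\Omega_+|\le e^{C(m+n\log n)}/P(D)$ and $T(D)\le L(D)^2/(mn)+O(m+n)$.*

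**Proof** Let $\hat\theta=L(D)/(mn)$. By (2), $T(D)\ge mn\hat\theta^2$. For a matrix in $\Omega_+$, record an optimal partition, with part sizes $m_i$, and the mean $\mu_{iu}$ of each column of $2\omega-J$ on each part. There are at most $K^m(m+1)^{Kn}$ records, and each has $\sum_{i,u}m_i\mu_{iu}^2\ge mn\hat\theta^2$.

The function in (5) is concave and decreasing. The number of matrices with a given record is therefore at most
$$\exp\Big(\sum_{i,u}m_i\operatorname{ent}(\mu_{iu})\Big)\le e^{mn\operatorname{ent}(\hat\theta)}\le1/P(D).$$

For the second claim, write $2D-J=\hat\theta z\sigma^T+\Xi$, so that $z^T\Xi\sigma=0$. The matrix norm bound, applied to the symmetric dilation, gives
$$\|\Xi\|_{op}\le2\|2D-J-\theta z\sigma^T\|_{op}=O(\sqrt{m+n}).$$
Split $\mathbb R^n$ into the span of $\sigma$ and its orthogonal complement. Since $\Pi$ has rank at most $K$,
$$T(D)\le|(2D-J)\sigma|^2/n+K\|\Xi\|_{op}^2\le mn\hat\theta^2+(K+1)\|\Xi\|_{op}^2.$$
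This proves the second claim. ∎

### 5.2 The Lower Bound

**Theorem 13** *In the model of Section 4.1, there is $c>0$ such that w.h.p. the following holds. For every $k$ with $n\le k\le ck^*$ and every $I\subseteq\mathcal F$ with $|I|\le k$,*
$$p(I)\le\exp(-cmn^2/k).$$

**Proof** Consider any family $I$ of at most $k$ itemsets of size at most $s_0$. Let $\mathcal K$ contain all subsets of each triple $\{g_t,h_t,y_t\}$. For each $X\in I$, add all subsets of the triples that generate the columns of $X$. Then $|\mathcal K|=O(k)$. For a suitable $d=\Theta(k/n)$, at least $N/2$ of the columns $y_t$ lie in at most $d$ members of $\mathcal K$. Make these columns light and all others heavy.

From the heavy columns, record the row sums, the frequencies in each cluster of the members of $\mathcal K$ that are not light, and whether the columns are good in both clusters. The number of families $I$ and the number of records are both $e^{O((k+m)\log n)}$. Apply Lemmas 7 and 11, with a union bound over $k$. W.h.p., for every $k$ and $I$, the heavy columns of $\hat D$ are good and their record has probability at least $e^{-C(k+m)\log n}$.

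Fix any heavy columns with this record. Take the frequencies of $\hat D$ as the target, and shift by $-\Delta$ at every light index, where $\Delta=\lfloor\delta mn/k\rfloor$. Every target keeps its total over the two clusters. By (6), a matrix that meets the target lies in $\Omega_I$. It also has $L\le L(D)-2\Delta n$.

By Hoeffding's inequality, w.h.p. all centered frequencies of nonempty sets of at most $s$ columns of $\hat D$ are $O(\sqrt{m\log n})$. Thus every light set has
$$|\bar\nu(Y)|\le C\big(\sqrt{m\log n}+\Delta\big).$$
Moreover, $d=o(\sqrt M)$ and $d(\sqrt{m\log n}+\Delta)\le C(k/k^*+\delta)m$. Theorem 8 therefore applies if $\delta$ and $k/k^*$ are small enough. Together with (7), it gives
$$|\Omega_I|\ge\frac1{P(D)}\exp\Big(2\beta\Delta n-\frac{Ck\Delta^2}m-C(k+m)\log n\Big).$$

By Lemma 12,
$$\log p(I)\le-(\beta\delta-C\delta^2)\frac{mn^2}k+C(k+m)\log n.$$
Fix a small $\delta>0$. Since $k\log n=(k/k^*)^2mn^2/k$ and $m\log n=o(mn^2/k)$, the theorem follows. ∎

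### 5.3 The Optimum of Problem 1

**Theorem 14** *In the model of Section 4.1, w.h.p. for every $k$ with $n\le k\le k^*$ there is a set $I$ of $k$ frequent pairs with $p(I)\ge\exp(-Cmn^2/k)$.*

**Proof** Divide each half of the columns into $O(n^2/k)$ blocks of size at most $\lfloor2k/n\rfloor$. Take all pairs inside blocks. There are at most $k$ of them. Add further pairs within the halves, independently of $D$, until there are exactly $k$.

Let $X_{rB}=\sum_{u\in B}x_{ru}$. The sum of $X_{rB}^2/|B|$ over all rows and blocks is constant on $\Omega_I$. We use the identity
$$\lambda_0X^2/j=\lambda_0(X-\theta j)^2/j+\beta X-\lambda_0\theta^2j.$$
Evaluated at $D$, it shows that $\lambda_0$ times this constant is at least $\beta L(D)-\lambda_0\theta^2mn$. Now let $X$ be the sum of $x\in\{\pm1\}^j$. The same identity, the symmetry $x\mapsto-x$, and Lemma 10 give
$$\sum_xe^{\lambda_0X^2/j}\le C(2\cosh\beta)^je^{-\lambda_0\theta^2j}.$$
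Multiplying over rows and blocks, we obtain $|\Omega_I|\le e^{Cmn^2/k}/P(D)$.

Apply Lemma 11 to the map that records the margins, the frequencies in $I$, and the values of $L$ and $T$. The last two take $n^{O(1)}$ values. By (7), w.h.p. for all $k$,
$$|\Omega_I\cap\Omega_+|\ge e^{-C(k+m)\log n}/P(D).$$
Finally, $(k+m)\log n=O(mn^2/k)$. ∎

### 5.4 The Optimum of Problem 2

We select pairs whose noise happens to be positively correlated. The null model will account for their high frequencies by sharpening the clusters.

Let $\tilde y=y-Ey$ in $\hat D$, and let $\upsilon=q\operatorname{Var}(y_{rt})$, which is the same in both clusters. For a large constant $C_1$, put
$$\gamma=\frac\eta{20}\sqrt{\frac{\log n}m},\qquad d=\frac{C_1}\gamma,\qquad\Gamma=4\upsilon^2\gamma m,\qquad W_{tt'}=\prod_r(1+\gamma\tilde y_{rt}\tilde y_{rt'}).$$
Given $\hat D$, join distinct indices $t,t'$ independently with probability $\min(1,dW_{tt'}/N)$. For each edge, put $\{t,t'\}$ and $\{N+t,N+t'\}$ into $I$. Let $k=|I|$, let $A$ be the adjacency matrix, and let $B=A/d-J/N$. The graph is independent of the columns $g_t,h_t$.

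Our estimates are on the scale $n\Gamma=\Theta(n\sqrt{m\log n})$. Both $mn/d$ and $nd\log n$ have this order, while $(m+n)\log n$ and $nd\sqrt{\log n}$ are $o(n\Gamma)$.

**Lemma 15** *W.h.p., the following hold, with $C$ independent of $C_1$.*

*(a) All degrees are at most $2d$, $\|B\|_{op}=o(1)$, and $\|B\|_F^2+|B\mathbf 1|^2\le Cn/d$. In particular, $k=\mathbf 1^TA\mathbf 1=(1+o(1))dN$.*

*(b) Every column $u$ of $D$ satisfies $\sum_{v:\{u,v\}\in I}(\langle\xi_u,\xi_v\rangle-\Gamma)^2\le Cdm$.*

*(c) For every $t$, the squares of the centered frequencies $\sum_r\chi_Y$ sum to at most $Cdm$. The sum is over both clusters, all neighbors $t'$, and all $Y\subseteq\{g_t,h_t,g_{t'},h_{t'}\}$ involving both indices.*

**Proof** By Hoeffding's inequality, w.h.p. all $W_{tt'}\le n^{\eta/5}$, and every possible square in (b) and (c) is $O(m\log n)$. Since $d/N=O(n^{-\eta/2})$, the edge probabilities then equal $dW_{tt'}/N$.

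Condition on the triple of $t$. The other triples, together with their edges to $t$, are independent, and $EW_{tt'}=1$. Apply Chernoff bounds, truncating terms at the levels just given. W.h.p., every $t$ has degree at most $2d$ and satisfies $\sum_{t'}W_{tt'}\le2N$.

Under the same conditioning, weighting by $W_{tt'}$ keeps the rows independent and preserves the law of $g_{t'},h_{t'}$. For either pair $\{u,v\}$ associated with $t,t'$, equation (6) gives $E[\xi_{rv}\tilde y_{rt'}]=2\upsilon z_r$. The weighted mean of $\langle\xi_u,\xi_v\rangle$ is thus
$$2\gamma\upsilon\sum_rz_r\tilde y_{rt}\xi_{ru},$$
which w.h.p. equals $\Gamma+O(\log n)$ for every $t$. Its weighted variance is $O(m)$. The centered frequencies in (c) have weighted mean zero and variance $O(m)$. Hence the sums in (b) and (c) have conditional expectation $O(dm)$. The truncated Chernoff bound fails with probability $e^{-\Omega(d/\log n)}$, which proves (b) and (c).

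Let $W_0$ have entries $W_{tt'}-1$ and zero diagonal. A product of the $W_{tt'}$ along a forest has mean 1, and along a four-cycle it has mean at most $(1+\gamma^4)^m$. Also $EW_{tt'}^4\le(1+11\gamma^2)^m\le n^{\eta/30}$. Consequently,
$$E\operatorname{tr}W_0^4\le N^4\big((1+\gamma^4)^m-1\big)+O(N^3n^{\eta/30})=o(N^4),\qquad E|W_0\mathbf 1|^2=O(N^2n^{\eta/30}).$$
Thus w.h.p. $\|W_0\|_{op}=o(N)$ and $|W_0\mathbf 1|^2/N^2=o(n/d)$. The matrix norm bound gives $\|A-E[A\mid y]\|_{op}\le C\sqrt d$. Since
$$B=(A-E[A\mid y])/d+(W_0-\mathrm{Id})/N,$$
the bounds on $\|B\|_{op}$ and $|B\mathbf 1|$ follow. The bound on $\|B\|_F$ follows from the degrees. ∎

**Lemma 16** *If $C_1$ is large enough, then w.h.p.*
$$|\Omega_I\setminus\Omega_+|\le m^{-k/2}e^{-(\lambda_0+c)n\Gamma}/P(D).$$

**Proof** Let $\tilde B=B\oplus B$. For a single row $x\in\{\pm1\}^n$, with $\xi=x-\theta\mathbf 1$ and $V_n$ as in Lemma 10, define
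$$R(x)=V_n+2\theta\mathbf 1^T\tilde B\xi+\xi^T\tilde B\xi.$$
For a sign matrix, let $S$ be the sum of $R$ over its rows.

Given $\omega\in\Omega_I$, negate those rows of $x(\omega)$ whose sum is negative. Call the result $x^+$, and let $L^+$ be the sum of its entries. This operation preserves the inner products of columns. If the halves of a row have sums $X'$ and $X''$, then
$$x^T(A\oplus A)x/d=x^T\tilde Bx+(X'+X'')^2/n+(X'-X'')^2/n.$$
The constraints fix the total of the left side over all rows, and the row margins fix the last term. Hence
$$2\theta L^++S(x^+)\quad\text{is constant on }\Omega_I.\tag{8}$$

W.h.p. no row of $x(D)$ is negated. By Hoeffding's inequality and Lemma 15(a,b),
$$S(x(D))=\frac2d\sum_{\{u,v\}\in I}\langle\xi_u,\xi_v\rangle+O\Big(m\log n+\sqrt{n/d}\,\sqrt{nm\log n}\Big)=(1+o(1))n\Gamma.$$
If $\omega\notin\Omega_+$, then (2) and Lemma 12 give $L^+\le L(D)+O(m+n)$. By (8), this implies $S(x^+)\ge n\Gamma/2$.

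From now on, fix $D$ and the graph. Expectations refer to a fresh matrix of independent signs of mean $\theta$. Let $\mathcal H$ be the event that its $k$ constrained inner products equal those of $x(D)$. By (1) and (8), the probability of $x^+$ is $P(D)e^{\lambda_0(S(x(D))-S(x^+))}$. At most $2^m$ matrices give the same $x^+$. With $\lambda=(\lambda_0+\lambda_1)/2$, we obtain
$$|\Omega_I\setminus\Omega_+|\le\frac{e^{-\lambda_0n\Gamma-(\lambda-\lambda_0)n\Gamma/2+o(n\Gamma)}}{P(D)}\,E[e^{\lambda S}1_{\mathcal H}].\tag{9}$$

For each fixed $\lambda'\in(0,\lambda_1)$, we have
$$Ee^{\lambda'S}\le e^{Cmn/d},\tag{10}$$
with $C$ independent of $C_1$. To see this, apply Hölder's inequality to the three terms of $R$, with an exponent close to 1 on $V_n$. Bound the three factors by Lemma 10, Hoeffding's lemma, and Hanson–Wright, respectively, using Lemma 15(a) and $\operatorname{tr}\tilde B=-2$. Then multiply over the rows.

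It remains to account for $\mathcal H$. Changing one sign changes $R$ by $O(1)$. Under the law weighted by $e^{\lambda S}$, the entries of column $v$, given the earlier columns, are therefore independent with probabilities bounded away from 0 and 1.

Let $v$ have $\ell_v\le2d$ earlier partners in $I$, so that $\sum_v\ell_v=k$. Let $\Lambda_v\le1$ be the integral of Lemma 9 formed from these partners. By Fourier inversion and the first inequality in (4), the weighted conditional probability of meeting these $\ell_v$ constraints is at most $\Lambda_v$. Iterating over $v$ gives
$$E\Big[e^{\lambda S}1_{\mathcal H}\prod_v\Lambda_v^{-1}\Big]\le Ee^{\lambda S}.\tag{11}$$

Call $v$ *bad* if $\Lambda_v>m^{-\ell_v/2}e^{d\sqrt{\log n}}$. Each column affects at most $2d$ of these events. By Lemma 9 and Finner's inequality, for all fixed $\delta,\kappa>0$, the unweighted probability of at least $\delta n$ bad columns is at most $2^ne^{-\kappa\delta mn/(2d)}$. Apply Hölder's inequality and (10) with $\lambda'>\lambda$. For large $\kappa$, this event contributes at most $m^{-k/2}$ to $E[e^{\lambda S}1_{\mathcal H}]$.

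Outside this event, $\prod_v\Lambda_v\le m^{-k/2+\delta nd}e^{nd\sqrt{\log n}}$. Since $\delta$ is arbitrary, (10) and (11) give
$$E[e^{\lambda S}1_{\mathcal H}]\le m^{-k/2}e^{Cmn/d+o(n\Gamma)}.$$
As $mn/d=n\Gamma/(4\upsilon^2C_1)$, we can choose $C_1$ so that $Cmn/d\le(\lambda-\lambda_0)n\Gamma/4$. Substitution in (9) completes the proof. ∎

**Lemma 17** *W.h.p., $|\Omega_I|\ge m^{-k/2}e^{-(\lambda_0+o(1))n\Gamma}/P(D)$.*

**Proof** Make every $y_t$ light. Let $\mathcal K$ contain all subsets of each triple, and all subsets of the six columns of each edge. Each light column lies in $O(d)=o(\sqrt M)$ members.

Condition on the graph, which does not change the law of the heavy columns. Record the row sums, and the frequencies of the subsets of each $\{g_t,h_t\}$ in each cluster. Also record whether the heavy columns are good and satisfy Lemma 15(c). By Lemmas 7, 11, and 15, w.h.p. those of $\hat D$ have both properties, and their record has probability $e^{-o(n\Gamma)}$. Fix any heavy columns with this record.

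We build many targets. On sets within one triple, use the frequencies of $\hat D$, shifted by $\Delta=\lfloor\Gamma/(8\theta)\rfloor$ at every index. For the light ones, the centered targets are $O(\sqrt{m\log n})$. These targets preserve the column sums and give $L=L(D)+4\Delta n$.

Process the remaining light sets in order of size. For each set and cluster, choose any integer target with $|\bar\nu(Y)|\le\sqrt M$. Each step has between $\sqrt M$ and $3\sqrt M$ options. If there are $j$ steps, we obtain at least $M^{j/2}$ provisional targets.

A provisional target assigns a value to each constrained inner product through the identity
$$\langle x_u,x_v\rangle=m\theta^2+\theta\sum_r(\xi_{ru}+\xi_{rv})+\langle\xi_u,\xi_v\rangle.$$
The middle term exceeds its value in $D$ by $8\theta\Delta=\Gamma+O(1)$. The last term is a linear combination, with bounded coefficients, of centered targets of sets involving both indices. Lemma 15(b,c) therefore shows that the assigned pair frequencies differ from those of $D$ by integers whose squares sum to $O(dm)$ over the edges at each index.

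We remove these errors edge by edge. By (6), the monomial $g_ty_tg_{t'}y_{t'}$ has coefficient 1 in $\omega_t\omega_{t'}$. The monomial $g_ty_tg_{t'}$ is absent there, and has coefficient $-1$ in $\omega_{N+t}\omega_{N+t'}$. Adjusting the targets of these two sets in cluster 1, in this order, corrects both pair frequencies. The adjustments are at most a constant times the errors. They affect only centered targets of sets involving both $t$ and $t'$.

Every corrected target thus satisfies $\sum_{Y\ni y_t}\bar\nu(Y)^2=O(dm)=o(M^2/d)$ for all $t$. By Theorem 8, it is met with probability at least
$$M^{-j/2}e^{-O(nd+n\log n)}=M^{-j/2}e^{-o(n\Gamma)}.$$
A matrix that meets it lies in $\Omega_I$.

The correction changes only $k$ specified coordinates, so each corrected target comes from at most $(3\sqrt M)^k$ provisional ones. Distinct targets define disjoint events. Summing over the targets and the heavy columns gives
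$$P\big(\omega\in\Omega_I,\ L(\omega)=L(D)+4\Delta n\big)\ge m^{-k/2}e^{-o(n\Gamma)}.$$
Now apply (7), noting that $4\beta\Delta n\le\lambda_0n\Gamma$. ∎

**Theorem 18** *In the model of Section 4.1, w.h.p. some set $I$ of at most $Ck^*$ frequent pairs has $p(I)\ge1-\exp(-cn\sqrt{m\log n})$. For every fixed $\alpha\in(0,1)$, the optimum of Problem 2 is w.h.p.*
$$\Theta\big(n\sqrt{m/\log n}\big).$$

**Proof** The set constructed above has $O(nd)=O(k^*)$ pairs. Lemmas 16 and 17 give $1-p(I)\le e^{-cn\Gamma}$. Conversely, by Theorem 13, every set of at most $ck^*$ frequent itemsets has p-value $o(1)$. ∎

## 6 CONCLUSIONS AND FUTURE WORK

We have determined the order of the smallest itemset explanation of the $K$-means cost for two noisy clusters, when $n^\eta\le m\le n^{2-\eta}$. It is polynomially larger than the $m+n$ labels that describe the clusters. No better search algorithm can shorten it. A shorter explanation requires a change in the constraints, the statistic, or the null model.

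Our results concern exact constraints and exact p-values. They do not cover the minimum-p statistic used in the itemset experiments of [14]. Theorem 18 is an existence result, and we do not know whether the greedy algorithm attains its order. The case $m\ge n^{2-o(1)}$ and the existence of a sharp constant also remain open.
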